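# The Limits of Reweighting Weak Labels in Label Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Label propagation can combine a similarity graph with weak labelers by attaching each vote to the graph through a weighted "dongle" edge (Pukdee et al., 2023). In this paper, we determine how much can be gained, in the worst case, by choosing these weights well. Suppose the votes are independent with accuracy $(1+\gamma)/2$, and we want a small fixed error on every large connected graph. The best weights achieve this up to a density $\gamma^{5+o(1)}$ of edges between the classes, and so does a single constant weight. Without labeled points the threshold is $\gamma^{4+o(1)}$, while for the best algorithm it is of order $\gamma^2$. When the target error also tends to zero, our bounds match up to a constant factor over a wide range. The lower bound comes from a tree with $m^{2-o(1)}$ leaves, from each of which a random walk very likely reaches the exit without leaving a predetermined set of $O(m)$ points.

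## 1 Introduction

Weak labelers supply cheap but unreliable labels, and a similarity graph indicates which of these labels can be averaged together. Pukdee et al. (2023) combine the two through the label propagation algorithm (LPA). They bound its error in terms of the smoothness of the true labels and the accuracy of a prior. They also introduce LPAD, in which the vote of labeler $j$ at point $x$ has its own weight $\alpha_j(x)$. They single out the choice of these weights as a key question, and propose accuracies, log-odds and inverse variances as candidates.

This is a great deal of freedom, since the weights can set a different amount of smoothing in every part of the graph. One might hope that the right weights make LPAD optimal. We show that in the worst case they gain almost nothing.

We first bound the classification error of LPA with a constant weight on an arbitrary connected graph. Next, we construct trees on which no choice of weights does substantially better. This is our main contribution. For one labeler, a small fixed target error and $\gamma\to0$, the results are as follows.

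| Method | Tolerable cut edges per point |
|---|---|
| Best algorithm | $\Theta(\gamma^2)$ |
| Best weights, no labeled points | $\gamma^{4+o(1)}$ |
| Best weights, labeled points clamped (LPAD) | $\gamma^{5+o(1)}$ |
| The same, with each vote replaced by its posterior mean | $\gamma^{6+o(1)}$ |

Finally, when labeled points are clamped, we extend the lower bound to weights learned from the data and to other ways of stopping the propagation.

### 1.1 Related Work

**Label propagation.** Dongle nodes and the random walk view of LPA appear in Zhu et al. (2003), and Wu et al. (2012) study walks with point-dependent absorption. The closest lower bound is that of Herbster et al. (2008). In a noiseless online model, they show that Laplacian interpolation makes $\Omega(\sqrt N)$ mistakes on an $N$-point "octopus" of long paths with a common center. Their graph is the starting point of our construction. To defeat all weights at once, we branch repeatedly at a doubly exponential rate. Our benchmark algorithm uses their depth-first ordering, which Padilla et al. (2016) also use for denoising.

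**Smoothing noisy labels.** Guarantees are known for neighborhood graphs (Green et al., 2021; Klees et al., 2026) and block models (Avrachenkov and Dreveton, 2020). Sadhanala et al. (2016) show that linear smoothers are suboptimal in squared error over total variation classes on grids. Linearity is not the obstacle here, as our optimal classifier is itself the sign of a linear smoother. Yang et al. (2020) reduce squared error by placing node weights inside the Laplacian term, which gives a different estimator.

**Weakly supervised learning.** Conditionally independent votes are the standard model (Dawid and Skene, 1979; Ratner et al., 2016). Without a graph, the weighting of such votes is well understood (Li and Yu, 2014). We know of no earlier lower bound that covers all dongle weights.

## 2 Preliminaries

Let $G=(V,E)$ be a connected graph with $N$ points, unit edge weights and labels $y\in\{-1,1\}^V$. Let $s$ be the number of *cut edges*, whose endpoints have different labels. We observe $y$ on a set $L$ and write $U=V\setminus L$. We also observe independent votes $\lambda_j(x)\in\{-1,1\}$ with
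$$\mathbb E\lambda_j(x)=\gamma y_x,\qquad x\in V,\quad 1\le j\le k.$$
Fix any $\bar\gamma<1$ and assume $0<\gamma\le\bar\gamma$. Constants $c,C,c_1,\dots$ are positive and depend only on $\bar\gamma$.

Given weights $\alpha_j(x)\ge0$ and a scale $\tau>0$, we predict the sign of the solution of
$$\min_f\ \sum_{\{x,z\}\in E}(f_x-f_z)^2+\sum_{x\in V}\sum_{j=1}^k\alpha_j(x)\big(f_x-\tau\lambda_j(x)\big)^2\quad\text{s.t. } f=y\text{ on }L.\tag{1}$$
Ties are broken arbitrarily. The *error* is the expected fraction of misclassified points. LPAD is the case $\tau=1$. For one labeler and balanced classes, $\tau=\gamma$ replaces each vote by the posterior mean of the label.

We consider two settings. In the *clamped* setting, $L\neq\emptyset$ and $\tau\le1/\gamma$. In the *unclamped* setting, $L=\emptyset$ and $\alpha\not\equiv0$. The predictions then do not depend on $\tau$, and we set $\tau=1/\gamma$. For a target error $\delta$, define
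$$b=\tau\gamma\le1,\qquad \kappa=k\gamma^2,\qquad X=\frac{\ln(1/\delta)}{\kappa}.$$
Here $b$ is the mean strength of a vote relative to a true label. A majority vote needs on the order of $X$ points to reach error $\delta$.

**Definition 1.** (Weighting rule) A weighting rule chooses $\alpha$ as an arbitrary function of $G$, $L$, the labels and votes on $L$, and the parameters $\gamma,k,\tau,\delta$.

**Definition 2.** (Tolerance) A method *tolerates* $\sigma$ if its error is at most $\delta$ on all sufficiently large instances $(G,L,y)$ with $s\le\sigma N$. We write $\sigma_{\rm const}$, $\sigma_{\rm LPAD}$ and $\sigma_{\rm all}$ for the supremum of the values tolerated by Equation 1 with a constant weight, by Equation 1 with a weighting rule, and by an arbitrary algorithm.

## 3 Label Propagation with Independent Weak Labelers

**Theorem 1.** There are constants $\delta_0,X_0$ such that the following holds in both settings whenever $\delta\le\delta_0$ and $X\ge X_0$.

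1. $c\,\delta/X\le\sigma_{\rm all}\le C\,\delta/X$.
2. With $\Phi=\exp(C(\ln\ln X)^2)=X^{o(1)}$,
$$c\,\frac{b\,\delta}{X^2}\ \le\ \sigma_{\rm const}\ \le\ \sigma_{\rm LPAD}\ \le\ \Phi\,\frac{b\,\delta}{X^2}.$$
3. If $\gamma\le(\ln X)^{-3}$ and $\delta\le(\ln\ln X)^{-4}$, then part 2 holds with $\Phi=C$.

The table in Section 1 follows by taking $b=1,\gamma,\gamma^2$. The gap also persists at every fixed accuracy below 100%. As $\delta\to0$, the best weights tolerate $\delta/\ln^{2-o(1)}(1/\delta)$, while the best algorithm tolerates order $\delta/\ln(1/\delta)$.

The conditions in part 3 are mild. For fixed $k$ and small $\gamma$, they hold whenever $e^{-1/\gamma}\le\delta\le1/\ln(1/\gamma)$. In this range, with clamping and $\tau=1$,
$$\sigma_{\rm const}\asymp\sigma_{\rm LPAD}\asymp\frac{k^2\gamma^5\,\delta}{\ln^2(1/\delta)}.$$

### 3.1 Error Bound with a Constant Weight

**Theorem 2.** Let $\alpha_j(x)=\mu/k$ for all $j,x$, where $\mu>0$. On every instance with $N\ge\mu^{-1/2}$, the error is at most
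$$\frac{8s}{b\mu N}+\exp\Big(-\frac{\kappa}{23\sqrt\mu}\Big).$$

*Proof.* (Sketch) The value $f_x$ averages the votes at which a random walk from $x$ is killed. The first term accounts for walks that cross a cut edge. For the second, connectivity forces the walk to spread over about $\mu^{-1/2}$ points. The full proof is in Appendix B. ∎

### 3.2 Comparison with Prior Bounds

Theorem 1 of Pukdee et al. bounds the absolute error of the soft labels in each hop neighborhood of $L$, assuming that this error is uniform in a certain sense. It depends on the prior only through its mean absolute error, so it cannot register that independent mistakes cancel. Theorem 2 captures this cancellation and needs no uniformity assumption.

Adding that assumption would not remove our lower bound. In the trees below, all points at the same distance from the labeled point have the same numbers of inward and outward edges. The uniformity assumption therefore holds with all ratios equal to one.

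## 4 Lower Bound for Arbitrary Dongle Weights

### 4.1 Construction

Let $\epsilon=10^{-4}(1-\bar\gamma)$, let $m$ be large, and let $D=\lceil\log_2\log_2m\rceil+1$. We use two choices of integers $q$ and $r_0\ge\dots\ge r_{D-1}=1$:

- **Tree I:** $q=\lceil\epsilon/b\rceil$ and $r_h=R^{D-1-h}$, where $R=\lceil D/\epsilon\rceil$.
- **Tree II:** $q=\lceil D^2/b\rceil$ and $r_h=\lceil D^2/(h+1)^2\rceil$.

Let $W$ be the largest power of two with $\ell:=r_0W\le m$. For $0\le h\le D-1$, put
$$W_h=\min\{2^{\,2^h-1+4h},\,W\},\qquad \ell_h=r_hW/W_h.$$
For large $m$ we have $W\ge16^D$. Also $W_0=1$ and $W_{D-1}=W$, so $\ell_0=\ell$ and $\ell_{D-1}=1$.

The tree has *junctions* at heights $0,\dots,D$. The root $o$ has height $D$ and $q$ children. A junction of height $1\le h\le D-1$ has $W_h/W_{h-1}$ children. A junction of height $h\le D-1$ is joined to its parent by a path of $\ell_h$ edges. Each junction of height $0$ carries $\ell$ pendant *leaves*.

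The graph $G_M$ consists of $M$ copies of the tree, with each root joined by one edge to a common *hub* $z_0$. The hub has label $+1$, and $L=\{z_0\}$ in the clamped setting. The labels are constant on each copy, so $s$ is the number of negative copies.

### 4.2 Exposed and fragile leaves

Consider the continuous-time walk that crosses each edge at rate $1$, is killed at $z$ by labeler $j$ at rate $\alpha_j(z)$, and stops on reaching $L$. For a walk from $x$, let $u(x)$ be the probability of reaching the hub. Let $K(x,A)$ be the probability of being killed in $A$ before reaching the hub.

**Definition 3.** (Exposed and fragile leaves) A leaf $x$ with $u=u(x)$ is *exposed* if $u\ge(1+4\epsilon)\,b\,(1-u)$. It is *fragile* if there are a subset $A$ of its copy and a number $t\ge1$ with
$$u+b(1-u)<b(1+t)K(x,A),\qquad t\gamma\le\frac{1+\bar\gamma}2,\qquad t^2|A|\le\frac{2^{19}m}{\epsilon^2}.\tag{2}$$

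An exposed leaf is dominated by the hub, so it is often wrong when its copy is negative. A fragile leaf relies on so few votes that it is wrong with probability at least $ce^{-C\kappa m}$, whatever its label.

**Theorem 3.** For all large $m$, all weights $\alpha$ and every copy in $G_M$, the following hold.

1. In Tree I, every leaf is exposed or fragile.
2. In Tree II, if $36\cdot4^D\gamma\le\epsilon$, then at least a quarter of the leaves are exposed or at least a fraction $\epsilon/(2D^3)$ are fragile.

*Proof.* (Sketch) In Tree I, the paths touching the ancestors of a leaf contain only $O(m)$ points. The path lengths push the walk upward strongly enough that it rarely leaves this set before reaching the root. Weights can stop the walk but cannot redirect it, so they must either let it reach the hub or kill it in this small set. Tree II has a weaker drift and more leaves, and there the set $A$ is chosen after seeing the weights. The full proof is in Appendix C. ∎

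Taking $m\asymp X$ gives about $X^2/b$ leaves behind each cut edge, which yields the upper bounds on $\sigma_{\rm LPAD}$ in Theorem 1.

### 4.3 Learned weights and other stopping rules

Definition 1 covers weights computed from the true accuracies or by regression on the labeled points. The lower bound also applies more widely.

**Corollary 1.** In the clamped setting, the following hold.

1. The upper bounds on $\sigma_{\rm LPAD}$ remain true if the rule receives $o(N)$ bits of advice computed from all votes and all true labels. This covers estimated accuracies stored with finite precision.
2. The upper bound in Theorem 1(2) remains true if $f_x$ is the expected terminal value of a walk that stops on $L$ or at any randomized stopping time. The stopping rule may depend on $x$, but not on the labels or votes on $U$. This covers any fixed number of rounds of neighbor averaging.
3. As $\kappa\to0$, there is an instance with $s=1$ and $N\ge\kappa^{-2+o(1)}/b$ on which every fixed $\alpha$ has error at least $c$. A polynomial gap thus remains even when the weights may depend on all of $y$.

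## 5 Discussion

Our results separate two losses. The factor $b$ comes from mixing clamped labels with votes of smaller mean, and rescaling the votes by $1/\gamma$ removes it. The additional factor $X$ comes from the random walk, and dongle weights recover at most $X^{o(1)}$ of it. Majority votes along a depth-first ordering avoid both losses.

We note some limitations. The results concern the worst case, our trees have junctions of high degree, and the constants are large. They do not rule out gains from tuning weights on a particular dataset, or when labelers differ in quality. Theorem 2 assumes that labelers do not abstain. Whether $\Phi$ can be bounded outside the range of Theorem 1(3) remains open.

## A Standard Tools

**Lemma 1.** (Random walk representation) Give the walk of Section 4.2 the terminal value $y_z$ if it stops at $z\in L$, and $\tau\lambda_j(z)$ if labeler $j$ kills it at $z$. Given the votes, $f_x$ is the expected terminal value of the walk from $x$.

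*Proof.* Conditioning on the first event shows that the expected terminal values satisfy
$$\Big(\deg x+\sum_j\alpha_j(x)\Big)f_x=\sum_{z\sim x}f_z+\tau\sum_j\alpha_j(x)\lambda_j(x),\qquad x\in U.$$
These are the stationarity conditions of Equation 1, which is strictly convex in $f|_U$. ∎

**Lemma 2.** Let $P,Q$ be laws of independent $\pm1$ variables whose means have absolute value at most $\theta=(1+\bar\gamma)/2$.

1. Every affine function $Z$ of the variables satisfies $P(Z\ge\mathbb E_PZ)\ge c$.
2. If the means under $P$ and $Q$ differ in at most $n$ coordinates, each by at most $d$, then $P(F)\ge Q(F)^2e^{-Cnd^2}$ for every event $F$.

*Proof.* For part 1, assume that $Z$ is centered and not constant. Each centered variable is bounded by $2$ and has variance at least $1-\theta^2$, so expanding gives $\mathbb EZ^4\le C(\mathbb EZ^2)^2$. Hölder's inequality $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$ then gives $(\mathbb E|Z|)^2\ge c\,\mathbb EZ^2$. By Cauchy–Schwarz,
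$$P(Z>0)\ge\frac{(\mathbb EZ_+)^2}{\mathbb EZ^2}=\frac{(\mathbb E|Z|)^2}{4\,\mathbb EZ^2}\ge c.$$

For part 2, Cauchy–Schwarz gives $Q(F)^2\le P(F)\,\mathbb E_P(dQ/dP)^2$. A coordinate with means $a$ under $P$ and $a'$ under $Q$ contributes the factor $1+(a-a')^2/(1-a^2)$ to this expectation. ∎

## B Constant Weights and Arbitrary Algorithms

*Proof of Theorem 2.* For $x,z\in U$, let $J(x,z)$ be the probability that the walk from $x$ is killed at $z$. Then $J=\mu(\Delta_U+\mu I)^{-1}$, where $\Delta_U$ is the principal submatrix of the Laplacian on $U$. Thus $J$ is symmetric, with row and column sums at most $1$. The expected time spent at $z$ is $J(x,z)/\mu$.

Let $\beta(x)$ be the probability that the walk crosses a cut edge. Bounding it by the expected number of crossings gives $\sum_{x\in U}\beta(x)\le2s/\mu$. Hence at most $8s/(b\mu)$ points have $\beta(x)>b/4$. Every other $x\in U$ satisfies
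$$y_x\mathbb Ef_x\ge b(1-\beta(x))-\beta(x)\ge b/2.$$

Fix such an $x$. Let $g=J(x,\cdot)$, extended by zero on $L$, and let $a=g_x$. Taking the inner product of $(\Delta_U+\mu I)g=\mu\mathbf 1_x$ with $g$ gives
$$\sum_{\{v,z\}\in E}(g_v-g_z)^2+\mu\|g\|_2^2=\mu a.$$
The set $S=\{g>a/2\}$ has at most $2/a$ points. If $S=V$, then $a\le2/N\le2\sqrt\mu$. Otherwise, $g$ drops by at least $a/2$ along a shortest path from $x$ to $V\setminus S$. This path has at most $2/a$ edges, so Cauchy–Schwarz gives $\mu a\ge a^3/8$. In both cases $\|g\|_2^2\le a\le\sqrt{8\mu}$.

The vote $\lambda_j(z)$ has coefficient $\tau g_z/k$ in $f_x$. By Hoeffding's inequality,
$$P(y_xf_x\le0)\le\exp\Big(-\frac{k(b/2)^2}{2\tau^2\|g\|_2^2}\Big)\le\exp\Big(-\frac{\kappa}{23\sqrt\mu}\Big).\qquad∎$$

With $\mu=(46X)^{-2}$, the second term of Theorem 2 is $\delta^2\le\delta/2$. Therefore $\sigma_{\rm const}\ge b\mu\delta/16$, which is the first inequality of Theorem 1(2).

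*Proof of Theorem 1(1).* List the points in depth-first order. The label changes at most $2s$ times along this list, because the search traverses each tree edge at most twice (Padilla et al., 2016, Lemma 1). Split the list into blocks of between $n=\lceil4X\rceil$ and $2n$ points, and predict the majority vote in each block. By Hoeffding's inequality, the error is at most
$$4ns/N+e^{-n\kappa/2}\le4ns/N+\delta^2.$$
So $\sigma_{\rm all}\ge\delta/(8n)$.

Conversely, attach $M$ paths of $n=\lfloor c'X\rfloor$ points to a hub labeled $+1$, where $c'$ is a small constant. Make each path negative independently with probability $8\delta$, and positive otherwise. Fix a point $x$ on a path, and let $F$ be the event that the algorithm predicts $-1$ at $x$. Write $P_\pm$ for the law given $y_x=\pm1$. These laws differ only in the votes on the path, which are independent of the other observations.

If $P_-(F)<1/2$, then $x$ is misclassified with probability at least $4\delta$. Otherwise Lemma 2(2) gives $P_+(F)\ge\frac14e^{-C\kappa n}\ge\frac14\delta^{1/5}$, and the same conclusion holds for small $\delta$. As $M\to\infty$, we have $s\le16\delta M$ with probability tending to one. Some labeling with $s/N\le16\delta/n$ therefore has error above $\delta$. ∎

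## C Proofs for Arbitrary Dongle Weights

### C.1 Geometry of the trees

The *cell* $A_w$ of a junction $w$ consists of $w$, its pendant leaves if any, and the interior points of the paths that end at $w$. Since $\ell_{D-1}=1$, we have $A_o=\{o\}$.

**Lemma 3.** (Sizes) Each copy has $\Lambda\ge qm^2/(4r_0)$ leaves, and $M\Lambda\le N\le3M\Lambda$. A junction $w$ of height $h$ has $|A_w|\le2^{10}m\,16^{-h}$.

*Proof.* There are $qW/W_h$ junctions of height $h\le D-1$. Thus $\Lambda=qW\ell=q\ell^2/r_0$, and $\ell>m/2$. The paths above these junctions contribute $(qW/W_h)\ell_h\le\Lambda/W_h^2\le256^{-h}\Lambda$ points. Summing over $h$ gives the bound on $N$.

Cells of height $0$ have $2\ell$ points, and $|A_o|=1\le m16^{-D}$. For $1\le h\le D-1$,
$$|A_w|\le\ell_h+\frac{W_h}{W_{h-1}}\ell_{h-1}\le2\ell\,\frac{W_h}{W_{h-1}^2}.$$
The last ratio is at most $2^{9-4h}$ if $W_{h-1}<W$. Otherwise it equals $1/W\le16^{-D}$. ∎

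The *skeleton* is the sequence of junctions visited by the walk without killing, with consecutive repeats removed. It ends on reaching the hub. By the series law, the skeleton moves to a neighboring junction with probability inversely proportional to the length of the path between them. Its height is therefore a walk on a line, with conductances
$$\omega_h=q/r_h\ \text{ between }h\text{ and }h+1\quad(0\le h\le D-1),$$
and $\omega_D=1$ between the root and the hub. We set $\omega_{-1}=0$. From every height below $D$, the skeleton steps up with probability at least $1/2$.

We use two standard facts about such walks (Lyons and Peres, 2016, Chapter 2).

- Starting from height $0$, the expected number of visits to $h<H$ before reaching $H$ is $(\omega_{h-1}+\omega_h)\sum_{g=h}^{H-1}1/\omega_g$.
- Starting from height $D$, the expected number of visits to $h<D$ before returning to $D$ or reaching the hub is $(\omega_{h-1}+\omega_h)/(q+1)$.

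### C.2 Tree I

**Lemma 4.** (Confinement) Let $x$ be a leaf of Tree I, and let $A$ be the union of the cells of its ancestor junctions. Then $|A|\le2^{11}m$ and, for all weights,
$$1-u(x)-K(x,A)\le\epsilon+(q-1)u(x).$$

*Proof.* The size bound follows from Lemma 3. The left side is at most the probability that the walk leaves $A$ alive and first does so at a point other than the hub. That point is a junction that is not an ancestor of $x$.

Suppose first that it is one of the other $q-1$ children of the root. A jump from the root chooses each neighbor with equal probability. Each of these children is therefore as likely as the hub to be the first exit point, and together they contribute at most $(q-1)u(x)$.

Otherwise the skeleton steps down from one of the heights $1,\dots,D-1$ no later than its exit from $A$. At each visit to these heights, this happens with probability $1/(R+1)$. Until the first such step or the exit, each of the heights $1,\dots,D-2$ is visited at most once. Height $D-1$ is visited at most twice in expectation, since a step from the root stays in $A$ with probability $1/(q+1)\le1/2$. This case contributes at most $D/(R+1)\le\epsilon$. ∎

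*Proof of Theorem 3(1).* Suppose that $x$ is not exposed, and write $u=u(x)$. Then $u<2b(1-u)$, so $u\le2b$ and $1-u\ge1/3$. Since $q-1\le\epsilon/b$, Lemma 4 gives
$$K(x,A)\ge1-u-3\epsilon\ge(1-9\epsilon)(1-u).$$
Take $t=1+30\epsilon$. As $(2+30\epsilon)(1-9\epsilon)\ge2+4\epsilon$, we have
$$b(1+t)K(x,A)\ge(2+4\epsilon)\,b(1-u)>u+b(1-u).$$
Also $t\gamma\le\bar\gamma+30\epsilon\le(1+\bar\gamma)/2$ and $t^2|A|\le2^{12}m$. So $x$ is fragile. ∎

### C.3 Tree II

Assume $36\cdot4^D\gamma\le\epsilon$, and put $\eta=\epsilon/D^3$. Let $\rho(w)$ be the probability that the walk from a junction $w$ is killed before reaching another junction or the hub. Any such killing occurs in $A_w$.

A junction $w$ of height $h$ is *heavy* if $\rho(w)>\epsilon2^{-h}$. A leaf is *heavy* if its walk is killed before the first jump with probability above $\epsilon$. A leaf is *trapped* if it is heavy or has a heavy ancestor.

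**Lemma 5.** A trapped leaf $x$ with $u(x)\le8b$ is fragile.

*Proof.* We find a cell $A$ of some height $h$ with $K(x,A)\ge\epsilon4^{-h}/2$. If $x$ is heavy, take its own cell and $h=0$. Otherwise, let $w$ be its lowest heavy ancestor, and let $h$ be the height of $w$. The walk reaches $w$ alive by consecutive upward steps with probability at least
$$(1-\epsilon)\prod_{g<h}\Big(\frac12-\epsilon2^{-g}\Big)\ge2^{-h-1},$$
so we may take $A=A_w$.

Set $t=18\cdot4^h/\epsilon$. Then $b(1+t)K(x,A)>9b\ge u(x)+b(1-u(x))$ and $t\gamma\le1/2$. Lemma 3 gives $t^2|A|\le324\cdot2^{10}m/\epsilon^2$. Thus Equation 2 holds. ∎

**Lemma 6.** Suppose that at most a fraction $\eta$ of the leaves below a junction $v$ are trapped. Then $v$ is not heavy, and at least half of these leaves satisfy $u(x)\ge0.97\,u(v)$. If $v=o$, then also $1/u(o)\le1+0.01/b$.

*Proof.* If $v$ were heavy, all leaves below it would be trapped. Similarly, in the subtree of $v$, at most a fraction $\eta$ of the junctions of any height $h$ are heavy. The average of $\rho$ over the junctions of that height is therefore at most $\epsilon2^{-h}+\eta$. We will use
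$$\Sigma:=\sum_{h=0}^D(h+1)^2(\epsilon2^{-h}+\eta)\le12\epsilon+\eta(D+1)^3\le16\epsilon.$$

Start at a uniformly random leaf below $v$. Since $D^2/(h+1)^2\le r_h\le2D^2/(h+1)^2$, the expected number of skeleton visits to height $h$ before reaching $v$ is at most
$$\frac2{r_h}\sum_gr_g\le8(h+1)^2.$$
By symmetry, these expected visits are spread equally over the junctions of that height below $v$. By a union bound over the first jump and the skeleton steps, the probability of being killed before reaching $v$ is at most $\epsilon+\eta+8\Sigma\le0.015$. Markov's inequality shows that at least half of the leaves reach $v$ alive with probability at least $0.97$.

Now let $v=o$. Split the walk from $o$ into trials, each ending when the walk returns to $o$, reaches the hub or is killed. A trial visits height $h\le D$ at most $2(h+1)^2/D^2$ times in expectation, so it ends in killing with probability at most $2\Sigma/D^2\le32\epsilon/D^2$. It ends at the hub with probability $(1-\rho(o))/(q+1)\ge b/(2D^2)$. The ratio of these two probabilities is $(1-u(o))/u(o)$, which is thus at most $64\epsilon/b\le0.01/b$. ∎

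*Proof of Theorem 3(2).* Call a junction $v$ *low* if $u(v)\le8b$. Group the leaves by their highest low ancestor. A leaf with no low ancestor forms its own group. We claim that in every group, at least half of the leaves are exposed or at least a fraction $\eta$ are fragile.

Suppose $x$ has no low ancestor. If $x$ is not heavy, then $u(x)\ge(1-\epsilon)8b$, so it is exposed. If $x$ is heavy, then either $u(x)>8b$ and it is exposed, or it is fragile by Lemma 5.

Now consider the group of a low junction $v$, which consists of all leaves below $v$. They all satisfy $u(x)\le u(v)\le8b$. If more than a fraction $\eta$ of them are trapped, Lemma 5 proves the claim. Otherwise Lemma 6 applies, and there are two cases.

- If $v\ne o$, its parent is not low and $v$ is not heavy, so $u(v)\ge(\frac12-\epsilon)8b$. Half of the leaves then have $u(x)\ge2b$ and are exposed.
- If $v=o$, half of the leaves have $1/u(x)\le(1+0.01/b)/0.97\le1+1/(2b)$. Equivalently $u(x)\ge2b(1-u(x))$, so they are exposed.

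This proves the claim. One of the two kinds of group contains at least half of all leaves, and the theorem follows. ∎

### C.4 From leaves to errors

Make each copy in $G_M$ negative independently with probability $p\le\epsilon/4$, and positive otherwise.

**Lemma 7.** There are constants $c_1,C_1$ such that the following hold for all fixed weights.

1. Given any labels of the copies, a fragile leaf is misclassified with probability at least $c_1e^{-C_1\kappa m}$.
2. Given that its copy is negative, an exposed leaf is misclassified with probability at least $c_1$. In the unclamped setting, at most $2/\epsilon$ copies are excepted.

*Proof.* Write $u=u(x)$. By Lemma 1, $f_x=uf_{z_0}+\tau Z$, where $Z$ is a nonnegative combination of the votes in the copy of $x$. Its coefficients sum to $1-u$, and those on a set $A$ sum to $K(x,A)$. In the clamped setting $f_{z_0}=1$. In the unclamped setting $f_{z_0}$ is a convex combination of the values $\lambda_j(z)/\gamma$.

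For part 1, take $A$ and $t$ from Equation 2. Let $Q$ change the means of the votes on $A$ to $-t\gamma y_x$. In both settings $y_x\mathbb E_Qf_{z_0}\le1$, so
$$y_x\mathbb E_Qf_x\le u+b\big(1-u-K(x,A)\big)-btK(x,A)<0.$$
Lemma 2(1) gives $Q(y_xf_x<0)\ge c$. Now apply Lemma 2(2) with $n=k|A|$ and $d=2t\gamma$, for which $nd^2\le C\kappa m$.

For part 2, suppose that $y_x=-1$ and $\mathbb E[f_{z_0}\mid y]\ge1-2\epsilon$. Since $x$ is exposed and $(1-2\epsilon)(1+4\epsilon)>1$,
$$\mathbb E[f_x\mid y]\ge(1-2\epsilon)u-b(1-u)>0.$$
Lemma 2(1) then gives a mistake with probability at least $c$. The condition on the hub always holds in the clamped setting.

In the unclamped setting, define the mass of a copy as the total coefficient of its votes in the convex combination $f_{z_0}$. At most $2/\epsilon$ copies have mass above $\epsilon/2$. Fix any other copy and condition on it being negative. The remaining negative copies have expected total mass at most $p$, so their mass is at most $\epsilon/2$ with probability at least $1/2$. On this event $\mathbb E[f_{z_0}\mid y]\ge1-2\epsilon$. ∎

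*Proof of Theorem 1(2) and 1(3).* It remains to bound $\sigma_{\rm LPAD}$ from above. Set
$$m=\frac X{5C_1},\qquad p=\frac{48\delta}{c_1}.$$
The votes at the hub are independent of the labels and votes in the copies. In the clamped setting we condition on them, so in both settings the weights are fixed. By Lemma 7, outside the excepted copies, an exposed leaf is misclassified with probability at least $48\delta$. A fragile leaf is misclassified with probability at least $c_1\delta^{1/5}$.

For part 2, use Tree I. For part 3, use Tree II, and note that $D=O(\ln\ln X)$ and $4^D=O(\ln^2X)$. For large $X$, the hypotheses of part 3 therefore give
$$36\cdot4^D\gamma\le\epsilon,\qquad \frac{\epsilon}{2D^3}\,c_1\delta^{1/5}\ge12\delta.$$
In both cases, for small $\delta_0$, Theorem 3 shows that each copy not excepted has an expected fraction of at least $12\delta$ of its leaves misclassified.

By Lemma 3, the error averaged over labelings is at least $3\delta$ for all large $M$. Also $s\le2pM$ with probability at least $1-\delta$ for large $M$. Hence some labeling with $s/N\le2p/\Lambda$ has error at least $2\delta$, and
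$$\sigma_{\rm LPAD}\le\frac{2p}\Lambda\le C\,\frac{r_0}q\,\frac\delta{X^2}.$$
In Tree I, $r_0/q\le bR^{D-1}/\epsilon\le b\exp(C(\ln\ln X)^2)$. In Tree II, $r_0/q\le b$. ∎

*Proof of Corollary 1.* For part 1, keep the parameters above and fix the weights. The hub is clamped, so the fractions $Y_1,\dots,Y_M$ of leaves with $y_xf_x<0$ in the different copies are independent. The mistakes counted in Lemma 7 are all of this kind, so each $Y_i$ has mean at least $12\delta$. A Chernoff bound gives
$$P\Big(\sum_iY_i\le6\delta M\Big)\le e^{-3\delta M/2}.$$
Given the votes at the hub, the advice selects among $e^{o(M)}$ weightings. With probability tending to one, all of them misclassify at least $6\delta M\Lambda\ge2\delta N$ points, and $s\le2pM$. Some labeling with $s\le2pM$ therefore has error above $\delta$.

For part 2, define $u$ and $K$ using the given stopping rule. Lemma 4 uses only the law of the walk without killing and the uniform choice of a neighbor at each jump from the root. Lemma 7 uses only the representation $f_x=u+\tau Z$. Both remain valid, and so does the rest of the argument for Tree I.

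For part 3, use Tree I with $m=1/\kappa$ and $M=1$, and make the copy negative. Lemma 3 gives $N\ge\kappa^{-2+o(1)}/b$. By Theorem 3(1) and Lemma 7, every leaf is misclassified with probability at least $c_1e^{-C_1}$, and the leaves make up at least a third of the points. ∎
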